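# A Short Proof of the LP Guarantee for Online Generalized Assignment with Learned Bernoulli Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Li, Liu, Wang and Yan gave a sample-then-allocate algorithm for the online generalized assignment problem with known i.i.d. arrivals and unknown demand distributions. Their main theorem concerns Bernoulli demands with means bounded away from zero and integer capacities of at least $k\ge 2$. We give a short proof of its guarantee for the same algorithm, measured against their linear programming benchmark. The only results we quote are the Chernoff and Hoeffding inequalities. In particular, we prove the factor $1-1/\sqrt{k+3}$, which the original analysis takes from Alaei's magician theorem, by a two-case induction on the expected unused capacity. For $k\ge3$, the same argument allows the factor $1-1/\sqrt{2k}$. We also show that the guarantee fails against an optimum that sees the realized demands in advance.

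## 1 Introduction

In the online generalized assignment problem (GAP), items arrive one at a time, and each must be placed in a capacitated bin or discarded. A placement earns a reward and uses up part of the bin. In the model of Li et al. [n.d.], the item types are i.i.d. from a known distribution, the demand distribution of each type is unknown, and an item shows its demand only after the decision.

Their algorithm spends an $\alpha$ fraction of the horizon estimating demands. It then routes items according to a linear program (LP), and each bin admits them by a threshold rule called a *magician*. Their main result, Theorem 4.6, states that for Bernoulli demands the algorithm attains, with an explicit probability, the ratio

$$\frac{1-\alpha}{1+\delta+\epsilon/\underline d}\left(1-\frac1{\sqrt{k+3}}\right).$$

Here $k\ge2$ is the smallest capacity, $\underline d>0$ is a lower bound on the mean demands, and $\epsilon,\delta>0$ are error parameters.

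The main difficulty is to show that the magician's thresholds stay below the capacity. Li et al. quote this fact from Alaei [2014], where it is proved through a "sand and barrier" process. That proof establishes geometric decay of the load distribution below the threshold, sums the decay into a bound on the mean distance to the barrier, and finishes with an inequality whose degree grows with $k$. Li et al. add two inductive comparisons of distribution functions and the Dvoretzky–Kiefer–Wolfowitz inequality.

**Contributions.** We prove the guarantee from scratch, including the threshold bound.

The new step is Claim 3.2, which bounds the expected unused capacity $\mathbb E(j-W)^+$ of the magician's load $W$ by an exponential in $j-\mathbb EW$. We choose the exponential to be tangent to the line $j-\mathbb EW$ at the capacity $j=c$. The bound then reads $\mathbb E(c-W)^+\le\mathbb E(c-W)$, which forces $W\le c$. There is no auxiliary process, no summation over levels and no inequality of growing degree. A standard coupling replaces the two comparisons of distribution functions, and Hoeffding's inequality replaces the uniform estimate.

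Nothing is lost in the constants. Theorem 4.2 has a slightly smaller failure probability than the original. For $k\ge3$, it also permits the algorithm's ratio parameter to be raised to $1-1/\sqrt{2k}$.

One point in the original statement needs correcting. Li et al. describe the offline optimum as knowing the demands in advance. If this means the realized demands, then both their LP upper bound (their Lemma 2.1) and their theorem are false, as Remark 2.2 shows. Their analysis reaches the optimum only through the LP. We prove the guarantee against the LP value itself, and hence against every benchmark for which their Lemma 2.1 holds.

**Related work.** The magician is due to Alaei [2014]. Its combination with LP routing appears in Alaei et al. [2012, 2013]. Our exponential bound is a counterpart of Alaei's geometric decay, and he also notes that upper bounds on the demand probabilities suffice. Propagating an exponential bound by induction is a familiar device in queueing theory [Kingman, 1970]. Our sampling and LP scaling steps follow Li et al. [n.d.].

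Several later works revisit the single-bin problem. Wang et al. [2018] obtain $1-\sqrt{2/(\pi k)}+O(1/k)$ for Poisson arrivals by studying a Poisson process with reflecting barriers. Jiang et al. [2022] determine the magician's optimal constant implicitly, using LP duality and differential equations. Our bound is an explicit lower estimate of that constant. Dinev and Weinberg [2023] give a simple scheme with guarantee $1-O(1/\sqrt k)$, and Aminian et al. [2026] give a stationary scheme with guarantee $1-\sqrt{2/(\pi k)}+O(1/k)$. These last two schemes use admission rules different from the one analyzed here.

## 2 Preliminaries

Write $[L]=\{1,\dots,L\}$ and $x^+=\max\{x,0\}$.

There is a set $U$ of bins with integer capacities $c_u$, where $k=\min_u c_u\ge2$, and a set $V$ of $m$ item types. One item arrives in each of $T$ independent periods. It has type $v$ with known probability $p_v>0$. Given its type $v$, its demand is Bernoulli with unknown mean $d_v\ge\underline d>0$. The demand is observed after the item is packed or rejected. Packing a type-$v$ item into a bin $u$ in which it fits earns $r_{uv}\ge0$. Put $N=\min_v p_vT$.

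**Competitive Ratio.** Let ALG be the expected reward of the algorithm conditional on its sampling phase. Probability statements about ALG refer to the randomness of that phase.

Let OPT be the largest expected reward of a policy that knows the demand distributions and the entire sequence of types. Like the algorithm, this policy sees each demand only after deciding, and it packs only into bins that have a free unit. We seek a lower bound on ALG/OPT.

**Linear Program Benchmark.** Let $LP(\mathbf d,T)$ denote both the following program and its value:

$$\max_{x\ge0}\ \sum_{u,v}r_{uv}x_{uv}\quad\text{s.t.}\quad \sum_{u}x_{uv}\le p_vT\ \ (v\in V),\qquad \sum_{v}d_vx_{uv}\le c_u\ \ (u\in U).\tag{1}$$

The next lemma is standard. Its proof and all later proofs appear in full in Appendix A.

**Lemma 2.1.** $\mathrm{OPT}\le LP(\mathbf d,T)$.

**Remark 2.2.** Both restrictions on OPT are needed. Take one bin of capacity 2 and one type with reward 1 and $d_v=\underline d=1/2$, so the LP value is at most 4. A policy that sees demands in advance collects every zero-demand item and earns at least $T/2$ in expectation. So does a policy that may offer items to a full bin without penalty.

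In contrast, whatever its sample, Algorithm 1 below routes at most $2/\epsilon$ items to the bin in expectation. For fixed $\alpha,\epsilon,\delta$, its ratio to either policy tends to 0 as $T\to\infty$. Meanwhile the ratio claimed in the theorem stays constant, and the claimed probability tends to 1.

We quote only the following bounds.

**Lemma 2.3** ([Hoeffding, 1963; Mitzenmacher and Upfal, 2017])**.**

*(i) If $\bar X$ is the average of $s$ i.i.d. variables in $[0,1]$ with mean $\mu$, then for $\eta>0$ each of $\Pr[\bar X\ge\mu+\eta]$ and $\Pr[\bar X\le\mu-\eta]$ is at most $e^{-2s\eta^2}$.*

*(ii) If $B$ is binomial, then $\Pr[B\le\mathbb EB/2]\le e^{-\mathbb EB/8}$.*

## 3 Modified GMP

We begin with a single bin. The following is the Bernoulli case of the modified generalized magician problem (GMP) of Li et al.

**Definition 3.1** (Modified GMP)**.** A bin of integer capacity $c\ge k$ faces i.i.d. Bernoulli demands $Y_1,\dots,Y_L$ with unknown mean $q$. We are given $\tilde q\in[q,1]$ with $L\tilde q\le c$. Item $t$ must be accepted or rejected before $Y_t$ is seen, and acceptance requires a free unit.

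For $\gamma\in(0,1)$, the *modified $\gamma$-magician* computes its thresholds from an imaginary run whose demands $\tilde Y_t$ are i.i.d. Bernoulli with mean $\tilde q$. Let $W_t$ and $\tilde W_t$ be the real and imaginary loads before item $t$, with $W_1=\tilde W_1=0$. Define the deterministic numbers

$$\theta_t=\min\{j\in\mathbb Z:\Pr[\tilde W_t\le j]\ge\gamma\},\qquad \rho_t=\frac{\gamma-\Pr[\tilde W_t<\theta_t]}{\Pr[\tilde W_t=\theta_t]}\in(0,1].$$

Each run accepts item $t$ if its own load is below $\theta_t$, and rejects it if the load is above $\theta_t$. At equality it accepts with probability $\rho_t$, using a fresh coin. With $I_t$ and $\tilde I_t$ the acceptance indicators,

$$W_{t+1}=W_t+I_tY_t,\qquad \tilde W_{t+1}=\tilde W_t+\tilde I_t\tilde Y_t .$$

We define both runs without a capacity check and will show that none is needed.

**Analysis.** By construction $\Pr[\tilde I_t=1]=\gamma$. Since $\tilde W_t$ is nondecreasing in $t$, so is its quantile $\theta_t\ge0$. Moreover, an increase at time $s$ takes the load to at most $\theta_s+1$. Hence

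$$\mu_t:=\mathbb E\tilde W_t=\gamma\tilde q\,(t-1)\qquad\text{and}\qquad\tilde W_{t+1}\le\theta_t+1.\tag{2}$$

The next claim is the heart of the proof.

**Claim 3.2.** *Let $a>0$ satisfy $a(1-e^{-1/a})\ge\gamma$, and put $h(x)=ae^{x/a-1}$. For every $t\in[L+1]$ and every integer $j$,*

$$\mathbb E(j-\tilde W_t)^+\le h(j-\mu_t).$$

The induction has two cases. A level $j$ above the threshold has never been exceeded, so the left side is just $j-\mu_t$. At any other level, rejections do not affect the left side, so we may compute as if the item were always accepted.

Taking $j=c$ and $a=c-\mu_{L+1}$ shows that the imaginary run never overflows. To state the consequence, let

$$\gamma_k=1-\frac1{\sqrt{\max\{k+3,\,2k\}}}.$$

**Claim 3.3.** *If $0<\gamma\le\gamma_k$, then $\theta_t\le c-1$ for all $t\in[L]$.*

Coupling the two runs so that $W_t\le\tilde W_t$ now gives the single-bin guarantee.

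**Theorem 3.4.** *If $0<\gamma\le\gamma_k$, then in the modified GMP the modified $\gamma$-magician accepts only when a unit is free, and it accepts each item with probability at least $\gamma$.*

## 4 Main algorithm

Algorithm 1 is the algorithm of Li et al., written out for Bernoulli demands.

> **Algorithm 1.** Parameters: $T_0=\alpha T$, $\gamma$ and $\epsilon$. Put $T'=T-T_0$.
>
> 1. *Sampling phase.* Reject the first $T_0$ items. Let $\bar d_v$ be the average observed demand of type $v$, or 1 if that type was not seen.
> 2. *Estimation.* Set $\tilde d_v=\bar d_v+\epsilon$ and find an optimal solution $\tilde x$ of $LP(\tilde{\mathbf d},T')$. Give each bin $u$ a modified $\gamma$-magician with horizon $T'$ and imaginary mean
> $$\tilde q_u=\frac1{T'}\sum_v\tilde x_{uv}\min\{1,\tilde d_v\}.$$
> 3. *Magician phase.* Route each item of type $v$ to bin $u$ with probability $\tilde x_{uv}/(p_vT')$, and reject it with the remaining probability. Pack it if the magician of $u$ accepts. Every magician advances one step in every period.

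The original formulation lowers each empirical distribution function by $\epsilon$ on $[0,1)$, truncates it at zero, and mixes the results for each bin. On 0/1 data, the lowered distribution is Bernoulli with mean $\min\{1,\tilde d_v\}$, and the mixture for bin $u$ is Bernoulli with mean $\tilde q_u$. The two formulations therefore agree.

**Analysis.** Put $\beta=1+\delta+\epsilon/\underline d$. We need only one property of the sample.

**Lemma 4.1.** *With probability at least $1-me^{-\alpha N/8}-me^{-\delta^2\underline d^2\alpha N}-me^{-\epsilon^2\alpha N}$,*

$$d_v\le\tilde d_v\le\beta d_v\qquad\text{for all }v\in V.\tag{3}$$

The left inequality makes each bin an instance of Definition 3.1. The right inequality lets us scale an optimal solution of (1) into the estimated LP. Together they give the main theorem.

**Theorem 4.2.** *Consider the Bernoulli model of Section 2. Fix $\alpha=T_0/T\in(0,1)$, $\epsilon,\delta>0$ and $0<\gamma\le\gamma_k$. With probability at least*

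$$1-me^{-\alpha N/8}-me^{-\delta^2\underline d^2\alpha N}-me^{-\epsilon^2\alpha N},$$

*Algorithm 1 satisfies*

$$\mathrm{ALG}\ \ge\ \frac{(1-\alpha)\,\gamma}{1+\delta+\epsilon/\underline d}\;LP(\mathbf d,T)\ \ge\ \frac{(1-\alpha)\,\gamma}{1+\delta+\epsilon/\underline d}\;\mathrm{OPT}.$$

The choice $\gamma=1-1/\sqrt{k+3}$ gives Theorem 4.6 of Li et al., with the benchmark understood as in Section 2. The last term of the probability has coefficient $m$ where theirs has $2m$. For $k\ge4$, the choice $\gamma=1-1/\sqrt{2k}$ gives a strictly larger ratio.

## 5 Conclusions

For Bernoulli demands, the LP guarantee of Li et al. follows from one exponential bound on unused capacity, one coupling and elementary concentration. The exponential bound replaces the magician theorem on which the original proof depends. Both the bound and the coupling use that demands are 0 or 1, and we make no claim about other demand distributions.

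## References

Saeed Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM Journal on Computing*, 43(2):930–972, 2014.

Saeed Alaei, MohammadTaghi Hajiaghayi, and Vahid Liaghat. Online prophet-inequality matching with applications to ad allocation. In *ACM Conference on Electronic Commerce*, 2012.

Saeed Alaei, MohammadTaghi Hajiaghayi, and Vahid Liaghat. The online stochastic generalized assignment problem. In *APPROX/RANDOM*, pages 11–25, 2013.

Mohammad Reza Aminian, Rad Niazadeh, and Pranav Nuti. Stationary online contention resolution schemes: Theory and applications to Bayesian online resource allocation. arXiv:2603.21532, 2026.

Atanas Dinev and S. Matthew Weinberg. Simple and optimal online contention resolution schemes for $k$-uniform matroids. arXiv:2309.10078, 2023.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

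Jiashuo Jiang, Will Ma, and Jiawei Zhang. Tight guarantees for multi-unit prophet inequalities and online stochastic knapsack. arXiv:2107.02058, 2022.

J. F. C. Kingman. Inequalities in the theory of queues. *Journal of the Royal Statistical Society, Series B*, 32(1):102–110, 1970.

Yanwen Li, Zihao Li, Limeng Liu, Hao Wang, and Zhenzhen Yan. Online stochastic generalized assignment problem with demand learning. Preprint, n.d.

Michael Mitzenmacher and Eli Upfal. *Probability and Computing*. Cambridge University Press, second edition, 2017.

Xinshang Wang, Van-Anh Truong, and David Bank. Online advance admission scheduling for services with customer preferences. arXiv:1805.10412, 2018.

## A Proofs

### A.1 Proof for Section 2

**Proof of Lemma 2.1.** Let $x_{uv}$ be the expected number of type-$v$ items that the policy packs into $u$. Then $\sum_ux_{uv}\le p_vT$. Every packed item fits, and given the types, the decision on an item is independent of its demand. So the expected final load of $u$ is $\sum_vd_vx_{uv}$, which is at most $c_u$. Thus $x$ is feasible for (1), and its objective value is the policy's expected reward. ∎

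### A.2 Proofs for Section 3

**Proof of Claim 3.2.** Since $h>0$ and $e^{z-1}\ge z$, we have $h(x)\ge x^+$ for all $x$. This proves the case $t=1$. Suppose the claim holds at time $t$ for all integers, and fix $j$.

If $j>\theta_t$, then $\tilde W_{t+1}\le j$ by (2), so

$$\mathbb E(j-\tilde W_{t+1})^+=j-\mu_{t+1}\le h(j-\mu_{t+1}).$$

If $j\le\theta_t$, then $(j-\tilde W_{t+1})^+=(j-\tilde Y_t-\tilde W_t)^+$. This is clear when the item is accepted. When it is rejected, $\tilde W_t\ge\theta_t\ge j$ and both sides vanish. As $\tilde Y_t$ is independent of $\tilde W_t$, the induction hypothesis at $j$ and $j-1$ gives

$$\begin{aligned}\mathbb E(j-\tilde W_{t+1})^+&\le(1-\tilde q)\,h(j-\mu_t)+\tilde q\,h(j-1-\mu_t)\\&=\bigl(1-\tilde q(1-e^{-1/a})\bigr)\,h(j-\mu_t)\\&\le e^{-\gamma\tilde q/a}\,h(j-\mu_t)=h(j-\mu_{t+1}).\end{aligned}$$

The last inequality uses $1-e^{-1/a}\ge\gamma/a$ and $1-z\le e^{-z}$. ∎

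**Proof of Claim 3.3.** Put $a=c-\mu_{L+1}$. By (2), $a\ge c(1-\gamma)\ge k(1-\gamma_k)$. The function

$$g(y)=y(1-e^{-1/y})=\int_0^1e^{-s/y}\,ds$$

is increasing for $y>0$ and is at least $1-1/(2y)$.

- If $k\ge3$, then $a\ge\sqrt{k/2}$, so $g(a)\ge1-1/\sqrt{2k}=\gamma_k$.
- If $k=2$, then $a\ge2/\sqrt5$, so $g(a)\ge\frac2{\sqrt5}(1-e^{-1})>0.56>\gamma_2$.

Thus Claim 3.2 applies, and it yields

$$\mathbb E(c-\tilde W_{L+1})^+\le h(a)=a=\mathbb E(c-\tilde W_{L+1}).$$

Hence $\tilde W_{L+1}\le c$ almost surely, and the same holds for all earlier loads. If $\tilde q>0$, then $\tilde W_{t+1}=\theta_t+1$ with probability at least $\Pr[\tilde W_t=\theta_t]\,\rho_t\,\tilde q>0$, so $\theta_t+1\le c$. If $\tilde q=0$, then $\theta_t=0$. ∎

**Proof of Theorem 3.4.** The magician accepts only when $W_t\le\theta_t$, so a unit is free by Claim 3.3.

Since $q\le\tilde q$, we can couple the two runs, independently across periods, so that $Y_t\le\tilde Y_t$ and both use the same coins. We show by induction that $W_t\le\tilde W_t$. If $W_t<\tilde W_t$, integrality gives $W_{t+1}\le W_t+1\le\tilde W_{t+1}$. If $W_t=\tilde W_t$, both runs make the same decision, and $Y_t\le\tilde Y_t$ preserves the order.

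For a fixed coin, lowering the load never turns acceptance into rejection. Thus $I_t\ge\tilde I_t$, and $\Pr[I_t=1]\ge\gamma$. ∎

### A.3 Proofs for Section 4

**Proof of Lemma 4.1.** Fix $v$. The number of sampled items of type $v$ is binomial with mean at least $\alpha N$. By Lemma 2.3(ii), it is at least $\alpha N/2$ except with probability at most $e^{-\alpha N/8}$. Condition on any sequence of sampled types for which this holds. By Lemma 2.3(i),

$$d_v-\epsilon\le\bar d_v\le d_v+\delta\underline d$$

except with probability at most $e^{-\epsilon^2\alpha N}+e^{-\delta^2\underline d^2\alpha N}$. Adding $\epsilon$ and using $\underline d\le d_v$ gives (3) for $v$. A union bound over the $m$ types finishes the proof. ∎

**Proof of Theorem 4.2.** By Lemma 4.1, it suffices to condition on a sample satisfying (3).

Fix a bin $u$. In period $t$ of the magician phase, let $Y_t$ be the item's demand if it is routed to $u$, and 0 otherwise. The $Y_t$ are i.i.d. Bernoulli with mean $q_u=\sum_v\tilde x_{uv}d_v/T'$. By (3), $q_u\le\tilde q_u$. The constraints of $LP(\tilde{\mathbf d},T')$ give $\tilde q_u\le\sum_vp_v=1$ and $T'\tilde q_u\le c_u$. So bin $u$ is an instance of Definition 3.1.

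Let its magician form the decision $I_t$ in every period. This has no effect when the item is not routed to $u$. The decision depends only on earlier periods and a fresh coin, so it is independent of the current item's type and route. By Theorem 3.4, a type-$v$ item is therefore packed successfully into $u$ in period $t$ with probability at least $\gamma\tilde x_{uv}/T'$. Summing the rewards over periods, bins and types gives

$$\mathrm{ALG}\ge\gamma\,LP(\tilde{\mathbf d},T').$$

Finally, let $x^*$ be optimal for $LP(\mathbf d,T)$. Since $T'=(1-\alpha)T$, $\beta\ge1$ and $\tilde d_v\le\beta d_v$, the vector $(1-\alpha)x^*/\beta$ is feasible for $LP(\tilde{\mathbf d},T')$. Hence

$$LP(\tilde{\mathbf d},T')\ge\frac{1-\alpha}{\beta}\,LP(\mathbf d,T),$$

and Lemma 2.1 completes the proof. ∎
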